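# Constant-Factor Approximation Guarantees for Many Salesmen with Individual Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A company employs $m$ salespeople, each with a home city and a personal quota. They all draw on the same customers: a city's demand may be split among its visitors, but no unit can be sold twice. Which cities should each salesperson visit, if every quota must be met and the longest tour is to be as short as possible? For $m=1$ this is the quota problem of Awerbuch, Azar, Blum, and Vempala.

We give a deterministic polynomial-time constant-factor approximation on undirected graphs, for any number of salespeople and arbitrary homes, quotas, and demands. Every quota is met in full and no demand is exceeded. The constant is large; we prove $10^6$. The main step rounds a fractional system of tours to real ones without changing the total that anyone sells. It also gives constant factors for min-max routing with splittable demands and arbitrary hard vehicle capacities, both when the vehicles are given and when $k$ of them must be chosen.

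**Keywords:** Approximation, Quota Traveling Salesman Problem, $k$-MST, Min-Max Tree Cover, Hard Capacities.

## 1 Introduction

**The problem.** Awerbuch, Azar, Blum, and Vempala [AABV98] studied a salesperson who earns a holiday by selling a quota of brushes. The difficulty they isolated lies in choosing the cities, more than in ordering them. Suppose now that the offer is made to the whole sales force. The choices are no longer independent, because a route that looks rich may have been emptied by a colleague.

Formally, we are given a connected undirected graph with non-negative integer edge lengths and shortest-path metric $d$. City $v$ has demand $w_v$. Salesperson $i$ has a home $r_i$ and a quota $q_i$. Demands and quotas are non-negative integers written in binary, with $\sum_i q_i\le\sum_v w_v$. A *plan* gives each $i$ a tour (a closed walk) through $r_i$ and says how many units $i$ sells in each city on it. Each $i$ must sell at least $q_i$, and each $v$ may buy at most $w_v$. The *min-max quota problem* asks for a plan whose longest tour is as short as possible.

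The quotas may add up to the entire demand, and then nothing can be wasted. They may also differ by exponential factors, so one salesperson cannot in general take over the work of another.

**Existing work.** For one salesperson, [AABV98] obtained a poly-logarithmic ratio by way of the $k$-MST problem. Blum, Ravi, and Vempala [BRV99] found the first constant for $k$-MST. Garg [Gar05] reached 2, and Gholami et al. [GHJ+26] recently reached 1.94281.

Several roots with competing quotas appear in the generalized point-to-point connection problem [HKKN11, FSS25], for which Zhao and Xiao [ZX26a] give ratio $8+\epsilon$. There the objective is total length, and roots in the same component pool both their quotas and their edges. Such a solution does not give each root a short route of its own.

Individual routes are the subject of min-max tree cover, where all cities must be visited. Constant ratios are due to Even et al. [EGK+04] and Arkin, Hassin, and Levin [AHL06]. Das, Jain, and Kumar [DJK20] obtain a constant when every tree has the *same* hard capacity. For total length, Zhao and Xiao [ZX26b] handle hard depot capacities that are at least a common vehicle capacity. Arbitrary hard capacities have been handled for $k$-center [CHK12, ABC+15], where a center need only be near its clients and does not tour them. We know of no earlier constant or poly-logarithmic ratio for the min-max quota problem with unbounded $m$.

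**Results of this paper.** We give a constant-factor approximation for the min-max quota problem (Theorem 1). It follows from a rounding theorem (Theorem 2): whatever totals the salespeople can achieve with probability distributions over short tours, they can achieve exactly with single tours that are a constant factor longer.

Since totals are preserved exactly, we can also impose capacities, mandatory cities, and a company-wide quota (Theorem 3). When all demand must be served, we can choose which $k$ capacitated salespeople to hire (Theorem 4). This extends the constant-factor results of [DJK20] from equal to arbitrary capacities.

Throughout, demands are splittable and the objective is the longest tour. Section 4 shows that a ratio below 2 is NP-hard to achieve, and that even feasibility is NP-hard if demands cannot be split. We have not tried to optimize constants.

## 2 The min-max quota problem

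We write $\ell$ for the optimal length and identify a tour with the set of cities it visits. For a function $f$ on cities, $f(S)$ means $\sum_{v\in S}f_v$.

**Theorem 1** *A deterministic polynomial-time algorithm finds a plan for the min-max quota problem in which every tour has length at most $10^6\ell$.*

A *fractional plan of length $L$* gives each $i$ an explicitly listed probability distribution over tours through $r_i$ of length at most $L$. It also gives numbers $y_{iv}\ge0$ such that

$$y_{iv}\le\Pr[\text{the tour of } i \text{ visits } v],\qquad Y_v:=\sum_i y_{iv}\le1 .$$

We say that $i$ sells $x_{iv}=w_vy_{iv}$ at $v$.

**Lemma 1** *Given $L$, we can in polynomial time either find a fractional plan of length $5L$ with $\sum_v x_{iv}\ge q_i$ for all $i$, or conclude that $L<\ell$.*

**Theorem 2** *Given a fractional plan of length $L$, we can find in polynomial time a tour through each $r_i$ of length at most $2\cdot10^5L$, and rational sales along these tours, such that:*

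- *each $i$ sells exactly $\sum_v x_{iv}$;*
- *no city buys more than its demand;*
- *each city with $Y_v\ge1/2$ buys exactly $Y_vw_v$.*

Theorem 1 follows from these two statements. Binary search with Lemma 1 finds an integer $L\le\ell$ and a fractional plan of length $5L$, which we round. Once the tours are fixed, choosing the sales is a flow problem with integer bounds, so they can be made integral.

We prove Theorem 2 first and return to Lemma 1 in Section 2.4. The case $L=0$ is trivial, so scale distances to make $L=1$. Then $y_{iv}>0$ implies $d(r_i,v)\le1/2$. We ignore cities with $Y_vw_v=0$. A remaining city is *popular* if $Y_v\ge1/2$ and *unpopular* otherwise. For popular $v$ put $s_v=Y_vw_v$. The *size* of $i$ is

$$u_i=\sum_{v\text{ popular}}x_{iv}.$$

We will group cities into disjoint *bundles* $P_t$, each lying on a short tour and having a weight $W_t>0$ to be sold. An *allocation* is a matrix $a\ge0$ with $\sum_i a_{it}=W_t$ for all $t$. The *total* of $i$ is $\sum_t a_{it}$, and the *load* of $i$ is $\sum_t a_{it}/W_t$. The *reach* of the allocation is the largest distance $d(r_i,P_t)$ with $a_{it}>0$.

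The proof rests on three ideas. First, constant load is enough, because sales can then be shifted along chains of neighbors until everyone uses few bundles. Second, bundles chosen greedily by weight contain most of each person's sales at constant load, and the remainder can be passed to colleagues. Third, enough sufficiently large colleagues can be found by a deferred-acceptance process.

**Algorithm Share-Routes:**

1. Divide the popular cities into districts, each owned by a nearby salesperson who is large enough for it (Section 2.2).
2. Regroup the districts greedily into bundles, and find an allocation of constant load and reach (Section 2.3).
3. Modify the allocation so that everyone uses a constant number of bundles (Section 2.1).
4. Bundle the unpopular cities greedily and treat them as in Step 3.
5. Send each salesperson around each of his bundles.

The following two lemmas describe what these steps achieve.

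**Lemma 2** *Suppose bundles of diameter at most $\Delta$ have an allocation with loads at most $C$ and reach at most $D$. Then we can find an allocation with the same totals and reach at most $3D+\Delta$, in which everyone uses at most $4C+5$ bundles.*

**Lemma 3** *We can partition the popular cities into bundles $P_t$ of weight $s(P_t)$, each on a tour of length at most $50$, that have an allocation with totals $u_i$, loads at most $61$, and reach at most $104$.*

**Proof of Theorem 2.** By the two lemmas, each $i$ can sell $u_i$ in at most 249 bundles, each within distance 337 of home. Visiting them takes length at most $249(2\cdot337+50)=180276$. Inside a bundle, sales are divided among the cities in proportion to $s_v$.

Now consider the unpopular cities, and let $u_i'$ be the fractional sales of $i$ there. Repeatedly take the listed tour that contains the most remaining unpopular demand, and make those cities a bundle. Its weight is their full demand. This gives $W_1\ge W_2\ge\cdots$.

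When bundle $t$ is formed, no listed tour contains more than $W_t$ remaining demand. So $i$ sells at most $W_t$ in bundles $t,t+1,\dots$ together. In particular, at least half of $u_i'$ is sold in bundles of weight at least $u_i'/2$. Scale these sales by a factor of at most 2 so that they total $u'_i$, and drop the others. All loads are now at most 2. Since $Y_v<1/2$, no bundle is oversold.

Give the unsold part of each bundle to a dummy salesperson living in it. Apply Lemma 2 with $C=2$ and $D=\Delta=1/2$, and discard the dummies. Divide sales inside a bundle in proportion to $w_v$. Everyone gets at most 13 more bundles, within distance 2, at an added length of at most 65. ∎

### 2.1 From small load to few bundles

We take the easier lemma first. Its opening step is the extreme-point argument of Lenstra, Shmoys, and Tardos [LST90]. Shifting assignments along chains is familiar from capacitated $k$-center [CHK12, ABC+15].

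**Proof of Lemma 2.** The allocations with the given totals, loads at most $C$, and reach at most $D$ form a polytope. Compute a vertex $a$ of it, and view its positive entries as edges between salespeople and bundles.

The columns of the constraint matrix that belong to these edges are linearly independent. Each salesperson has two constraints and each bundle has one. So any set of edges touching $p$ salespeople and $b$ bundles has at most $2p+b$ members. By Hall's theorem we can assign each edge to one of its ends, so that a salesperson gets at most two edges and a bundle at most one.

Call $t$ a *child* of $i$ if the edge $(i,t)$ is assigned to $t$. Leave alone the children with $a_{it}>W_t/4$. Sort the other children of $i$ by non-increasing weight and cut the list into groups, closing a group as soon as its load exceeds $1/4$. Each group has load at most $1/2$. The groups and the children left alone number at most $4C+1$ in all.

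For a group $t_1,\dots,t_h$, put $\tau_j=\sum_{j'\ge j}a_{it_{j'}}$ and $\tau_{h+1}=0$. The ordering gives $\tau_j\le W_{t_j}/2$. Let $i$ sell $\tau_1$ in $t_1$ and nothing in the rest of the group. For each $j<h$, the other salespeople sell at least $3W_{t_j}/4\ge\tau_{j+1}$ in $t_j$. Move $\tau_{j+1}$ of these original sales to $t_{j+1}$. Bundle $t_j$ loses $a_{it_j}+\tau_{j+1}=\tau_j$ and gains $\tau_j$, and nobody's total changes.

A bundle lies in at most one group, and its other edges are assigned to their salespeople. So all groups can be treated at once. Each edge assigned to a salesperson turns into at most two, which gives the bound $4C+5$. A salesperson moved from $t_j$ can reach $t_{j+1}$ by going to $t_j$, crossing it, and passing through $r_i$. This takes at most $3D+\Delta$. ∎

### 2.2 Districts and their owners

In this subsection and the next, all cities are popular and salespeople of size zero are discarded.

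Let the *level* $p_v$ be a median of the sizes $u_i$ under the weights $y_{iv}$. A salesperson with $y_{iv}>0$ is a *senior* of $v$ if $u_i\ge p_v$, and a *junior* of $v$ if $u_i\le p_v$. Seniors and juniors each account for at least half of $Y_v$.

**Lemma 4** *We can partition the cities into districts, each on a tour of length at most $25$, and give each district an owner $o$ such that $u_o\ge p_v$ and $d(r_o,v)\le26$ for all its cities $v$. Nobody owns more than four districts.*

Without the condition on levels, this is a fractional version of the tree-splitting argument of [EGK+04], which we give as Lemma 5. With a single home, levels could be handled by grouping the salespeople into classes of doubling cardinality, in the spirit of [CNS04]. Lemma 6 provides a substitute for those classes when there are many homes.

**Fact 1 [GB93]** *Suppose edge weights $f\ge0$ total at least 2 on every cut that separates two vertices of $S$. Then a minimum spanning tree of $S$ in the shortest-path metric has length at most $\sum_e f_ed_e$.*

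**Lemma 5** *Let $I$ be a set of cities and $H$ a set of salespeople with $\sum_{i\in H}y_{iv}\ge1/4$ for all $v\in I$. Then we can partition $I$ into possibly empty sets $D_i$, $i\in H$, such that $D_i\cup\{r_i\}$ lies on a tour of length at most $25$.*

**Proof.** Regard the homes of $H$ as separate copies of their cities, and identify them into one vertex $\rho$. Take a minimum spanning tree on $I\cup\{\rho\}$, with lengths $d(u,v)$ and $d(v,\rho)=\min_{i\in H}d(v,r_i)$. Every city is within $1/2$ of $\rho$, so no tree edge is longer than $1/2$. Separating the homes again leaves one tree rooted at each.

While such a tree has length at least 4, take a deepest vertex whose subtree has length at least 4. Its branches are each shorter than $4.5$, so some of them together form a *piece* of length between 4 and 8. Remove the edges of this piece. In the end each home retains a tree of length less than 4.

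We claim that the pieces can be matched to distinct salespeople of $H$ living within $1/2$ of them. Take any $h$ pieces, and let $S$ be the set of cities of $I$ on them. Let $N$ consist of those $i\in H$ with $y_{iv}>0$ for some $v\in S$.

If we replace the $h$ pieces by any tree connecting $S\cup\{\rho\}$, all of $I\cup\{\rho\}$ stays connected. So every such tree has length at least $4h$. On the other hand, let $f_e$ be four times the expected number of traversals of $e$ by the tours of $N$. A tour that visits $v$ crosses each cut between $v$ and $\rho$ twice. Hence $f$ satisfies Fact 1 for $S\cup\{\rho\}$, and it costs at most $4|N|$. Thus $h\le|N|$, and Hall's theorem proves the claim.

Each $i$ now joins his retained tree to his piece, if he has one. The result has length at most $12.5$, and doubling it gives the tour. Assign each city to one tour containing it. ∎

**Lemma 6** *Given any graph on the salespeople, we can find integer ranks $\theta(i)\ge0$ and deputies as follows. Whenever $0\le k\le\theta(i)$ and $i$ has a neighbor of rank at most $k$, the pair $(i,k)$ has a deputy. The deputy is a neighbor of $i$ who is at least as large as every neighbor of $i$ of rank at most $k$. Nobody is the deputy of more than four pairs.*

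**Proof.** We run deferred acceptance [GS62], with the change that rejections create new proposers. All ranks start at zero. At all times there is one *token* $(i,k)$, of *color* $k$, for each $0\le k\le\theta(i)$.

A token $(i,k)$ that nobody holds proposes to the next neighbor of $i$, in order of non-increasing size. A salesperson $j$ holds up to four tokens. When a fifth arrives, he rejects one of the lowest color $k$ and raises his rank to $\max(\theta(j),k+1)$.

We first bound the number of tokens. At any moment, let $S_k$ count the tokens of color at least $k$. A salesperson of rank at least $k+1$ has rejected a color at least $k$, and so holds four tokens of color at least $k$. There are $S_{k+1}-S_{k+2}$ such salespeople. Therefore

$$4(S_{k+1}-S_{k+2})\le S_k\qquad(k\ge0).$$

It follows by downward induction that $S_{k+1}\le S_k/2$. Indeed, this holds for large $k$, and $S_{k+2}\le S_{k+1}/2$ turns the displayed inequality into $2S_{k+1}\le S_k$. Hence $S_0\le m+S_0/2$, and there are never more than $2m$ tokens. The process ends after at most $2m^2$ proposals.

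Let the deputy of $(i,k)$ be the final holder of that token. A neighbor of final rank at most $k$ has never rejected it. So it is held by that neighbor or by one earlier in the order. ∎

**Proof of Lemma 4.** Call $i$ and $j$ neighbors if $d(r_i,r_j)\le13$, allowing $i=j$, and apply Lemma 6. Let $I_k$ consist of the cities whose lowest-ranked senior has rank $k$. All their seniors lie in $H_k=\{i:\theta(i)\ge k\}$, so Lemma 5 partitions $I_k$ into sets $D_{i,k}$ for $i\in H_k$. The non-empty sets are the districts.

A city $v\in D_{i,k}$ has a senior $j$ of rank $k$, and $d(r_i,r_j)\le12.5+0.5$. So $(i,k)$ has a deputy $o$, and $u_o\ge u_j\ge p_v$. Also $d(r_o,v)\le13+12.5$. Make $o$ the owner. ∎

### 2.3 Bundles of small load

**Proof of Lemma 3.** We form the bundles, find helpers for each, and then use the helpers to reduce the loads.

*Forming the bundles.* Start with all cities remaining, and give every district credit zero. In round $t$, intersect each listed tour and each district with the set of remaining cities. Let $G_t$ be the intersection of greatest $s$-weight, put $g_t=s(G_t)$, and remove $G_t$. Add $s(G_t\cap Q)/g_t$ to the credit of every district $Q$. If this brings the credit of $Q$ to 1 or more for the first time, *close* $Q$ and remove its remaining cities. Call them the *rest* of $Q$. Continue until no city remains.

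We have $g_1\ge g_2\ge\cdots$, and all credits stay below 2. Each round hands out total credit 1, and each closed district has received at least 1. By Hall's theorem, we can match the closed districts to distinct rounds from which they received positive credit.

Let $P_t$ be $G_t$ together with the rest of the district $Q$ matched to $t$, if there is one. Since $Q$ meets $G_t$, the bundle lies on a tour of length at most 50. The rest of $Q$ was part of a candidate in round $t$, so

$$g_t\le s(P_t)\le2g_t.\tag{1}$$

Put $x_{it}=\sum_{v\in P_t}x_{iv}$. This is an allocation with totals $u_i$ and reach at most $1/2$. All cities of $P_t,P_{t+1},\dots$ were still present at the start of round $t$. So every listed tour contains at most $g_t$ of their $s$-weight, and at most $2g_t$ of their demand. Hence

$$\sum_{t'\ge t}x_{it'}\le2g_t\qquad\text{for all } i,t.\tag{2}$$

From now on we measure loads with $g_t$ in place of $s(P_t)$. By (1), this can only overstate them.

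Let the *head* of $i$ be the initial segment of bundles with $g_t\ge u_i/4$. By (2), $i$ sells at least $u_i/2$ in his head. His load there is at most 4. His load outside the head may be large, and this is what we must repair.

*Finding helpers.* For each $t$ we define a probability distribution $\mu_t$ on pairs $(o,t')$. The pair means that $o$ helps on behalf of bundle $t$, and makes room by giving up sales in bundle $t'$. Choose $v\in G_t$ with probability $s_v/g_t$.

- If $p_v\le4g_t$, choose a junior $o$ of $v$ with probability proportional to $x_{ov}$, and let $t'=t$.
- If $p_v>4g_t$, let $o$ be the owner of the district of $v$. Choose $t'$ in the head of $o$ with probability proportional to $x_{ot'}$.

In both cases $t'$ is in the head of $o$, $x_{ot'}>0$, $g_{t'}\ge g_t$, and $d(r_o,P_t)\le26$. Write $\mu_t(o)=\sum_{t'}\mu_t(o,t')$. We claim that

$$\sum_t\mu_t(o)\le16,\qquad\sum_t g_t\,\mu_t(o,t')\le6x_{ot'}.\tag{3}$$

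Juniors sell at least $s_v/2$ at $v$. So the first case contributes at most $2x_{ot}/g_t$ to $\mu_t(o,t)$, and only for $t$ in the head of $o$. Its contributions to the two sums are therefore at most $8$ and $2x_{ot'}$.

The second case chooses $o$ with probability at most the credit that his districts receive in round $t$. These probabilities add up to at most 8 over all $t$. When this case chooses $o$, we have $g_t<u_o/4$, and $t'$ is then chosen with probability at most $2x_{ot'}/u_o$. Its contributions are therefore at most $8$ and $4x_{ot'}$. This proves (3).

*Passing work to the helpers.* Fix $i$. List his sales $x_{it}$ in order of $t$, and cut the list into consecutive blocks $B_1,\dots,B_h$, splitting entries where necessary. Every block has load exactly 24, except that the last may have less. We regard a block as a vector indexed by bundles. All sales in the head of $i$ lie in $B_1$.

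Let $\tau_b$ be the total amount in the blocks after $B_b$, so that $\tau_0=u_i$ and $\tau_h=0$. By (2),

$$\tau_b\le2g_t\qquad\text{whenever } B_b(t)>0.\tag{4}$$

For $b<h$ define the probability distribution

$$\nu_b=\sum_t\frac{B_b(t)}{24g_t}\,\mu_t .$$

For each pair $(o,t')$, let $o$ give up $\tau_b\nu_b(o,t')$ of his sales in bundle $t'$. Collect these amounts in a vector $R_b$, and put $R_h=0$. The vector $R_b$ has total $\tau_b$. By (4) and $g_{t'}\ge g_t$, it has load at most 2. So $B_b+R_b$ has total $\tau_{b-1}$ and load at most 26.

Now replace the sales of $i$ by $B_1+R_1$, which has total $u_i$. For each $b<h$, give each $o$ the fraction $\nu_b(o)$ of $B_{b+1}+R_{b+1}$. This amounts to $\tau_b\nu_b(o)$, exactly what $o$ gave up to $R_b$. Do this for all $i$ simultaneously. Every salesperson and every bundle keeps its total.

We must check that nobody gives up more than he has. Write $\tau_{ib}$ and $\nu_{ib}$ to show the dependence on $i$. By (4), (1), and (3),

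$$\sum_{i,b}\tau_{ib}\nu_{ib}(o,t')\le\sum_t\frac{2s(P_t)}{24}\,\mu_t(o,t')\le\frac16\sum_tg_t\,\mu_t(o,t')\le x_{ot'} .$$

These sales are in the head of $o$, and hence in the block that he keeps. So the result is an allocation.

The fractions that $o$ receives add up to

$$\sum_{i,b}\nu_{ib}(o)\le\sum_t\frac{s(P_t)}{24g_t}\,\mu_t(o)\le\frac{16}{12}.$$

His final load is thus at most $26(1+4/3)<61$.

Finally, bundles have diameter at most 25, so every helper of $i$ lives within $0.5+25+26$ of $r_i$. All bundles in the vectors $B_b+R_b$ are therefore within 52 of $r_i$, and within 104 of each of his helpers. ∎

### 2.4 Finding the fractional plan

This is the only step that needs an algorithm for a single salesperson. We use it as an approximate separation oracle, in the manner of Carr and Vempala [CV02].

**Fact 2 [FSS25]** *Fix $\epsilon>0$. Given a root, non-negative integer prizes in binary, and a quota, one can find in polynomial time a rooted tree that collects the quota and is at most $2+\epsilon$ times as long as the shortest such tree.*

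Take $\epsilon=1/2$, search over the quota, and double the tree. For any rational prizes $\pi\ge0$, this gives a tour through $r_i$ of length at most $5L$ whose prize is at least that of every tour through $r_i$ of length at most $L$.

**Proof of Lemma 1.** Let $\mathcal Y$ be the polytope of all $y\ge0$ that have $Y_v\le1$ and meet the quotas. Suppose each $i$ is restricted to a family $\mathcal T_i$ of tours that includes staying at home. By the separation theorem, there is no fractional plan with $y\in\mathcal Y$ exactly when the following system in $(\pi,\beta)$ has a solution:

$$\pi\ge0,\qquad \pi_i(T)\le\beta_i\quad(T\in\mathcal T_i),\qquad \sum_{i,v}\pi_{iv}y_{iv}\ge1+\sum_i\beta_i\quad(y\in\mathcal Y).\tag{5}$$

Run the ellipsoid method [GLS88] on (5). Test the last family of constraints by finding a minimizing vertex of $\mathcal Y$. Test the middle family by computing the tour described above for each $i$, and use it as a cut if its prize exceeds $\beta_i$.

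If a point passes all tests, it satisfies (5) for all tours of length at most $L$. Every real plan gives a fractional one, so $L<\ell$. Otherwise the method stops with polynomially many constraints that have no common solution. The tours among them have length at most $5L$ and support a fractional plan, which we find by linear programming. ∎

## 3 Extensions of the basic algorithm

We now apply the rounding theorem to

- salespeople with capacities as well as quotas,
- the choice of which salespeople to hire, and
- cities that accept only one seller.

### 3.1 Capacities and mandatory cities

**Theorem 3** *Suppose each $i$ must sell between $q_i$ and $U_i$ units, a given set of cities must buy their entire demand, and total sales must be at least $R$. If all these bounds are integers and the instance is feasible, the length of the longest tour can be approximated within $10^6$ in polynomial time, with no constraint violated.*

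**Proof.** These requirements are linear in $y$, so add them to $\mathcal Y$ in the proof of Lemma 1. Theorem 2 preserves every salesperson's total and the purchases of every city with $Y_v=1$. With the tours fixed, the requirements again form a flow problem with integer bounds. ∎

With unit demands and all cities mandatory, this is rooted min-max tour cover with arbitrary hard capacities. The version with trees follows at a further factor of 2.

### 3.2 Choosing whom to hire

**Theorem 4** *Suppose we are given candidates with homes $r_i$ and integer capacities $U_i$, and must hire at most $k$ of them to serve all demand, which may be split. For feasible instances, the length of the longest tour can be approximated within a constant factor in polynomial time, without exceeding $k$ or any capacity.*

The sweep in the proof adapts the transfer argument of An et al. [ABC+15] for capacitated $k$-center. Here it must also limit the number of tours that anyone inherits.

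**Proof.** Guess the optimal length $L$ by binary search. Join two cities of positive demand if they are within $L$ of each other. A candidate is within $L/2$ of at most one component of this graph, and can serve no other. So we treat each component separately, with its own candidates.

Introduce hiring variables $z_i\in[0,1]$, and require

$$y_{iv}\le z_i\Pr[\text{the tour of } i\text{ visits } v],\quad Y_v=1,\quad \sum_v w_vy_{iv}\le z_iU_i,\quad\sum_i z_i\le k'.$$

The proof of Lemma 1 applies to the pairs $(y,z)$, with $\sum_i\beta_iz_i$ in place of $\sum_i\beta_i$ in (5). Take the least integer $k'$ for which it returns a solution, with tours of length at most $\lambda=5L$. If $L$ is at least the optimum, the values $k'$ of the components add up to at most $k$.

Choose a maximal set of cities in the component with pairwise distances greater than $\lambda$. Group the candidates by their nearest chosen city. Every candidate who serves a chosen city is within $\lambda/2$ of it, so each group has $\sum z_i\ge1$. The chosen cities are connected by steps of length at most $3\lambda$. Since the cube of a tree has a Hamiltonian path, we can number the groups $1,\dots,J$ so that consecutive ones lie within $O(\lambda)$ of each other.

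The initial *work* of $i$ consists of the vector $y_i$ and his distribution over tours scaled by $z_i$. Work can be divided proportionally and added. Its *mass* is the total weight on its tours, and its *amount* is its total sales. Each candidate also has a *share* $\zeta_i$, initially $z_i$. During the sweep below, the amount he holds never exceeds $\zeta_iU_i$.

If $U_a\le U_b$, to *pour* $a$ into $b$ is to move equal fractions of the share and the work of $a$ to $b$, until $\zeta_a=0$ or $\zeta_b=1$. This preserves the bound on amounts.

*The sweep.* At step $j$, consider group $j$ together with at most one *carry* from the previous step. Inductively, the carry holds only work from group $j-1$, of mass at most 2. Pour until the candidates of largest capacity have share 1, at most one has a fractional share, and the others have nothing. Hire those with share 1. There is at least one; let $b_j$ be one of largest capacity. The fractional candidate, if there is one, is the new carry. At this point nobody holds more than mass 1 of work from group $j$.

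If the new carry holds work from group $j-1$, he gives it to $b_j$. In return he takes an equal amount of the work that $b_j$ holds from group $j$, or all of that work if there is less. In the latter case $b_j$ is left only with work of the old carry, whose capacity is at most his own. So capacities are respected and the inductive hypothesis is restored.

After step $J$, hire the last carry, and count this as step $J+1$. We have hired $\lceil\sum_iz_i\rceil\le k'$ candidates. One hired at step $j$ holds work from groups $j-1$ and $j$, of mass at most 3.

*Bringing the work home.* A candidate $c$ from group $j'$ may have been hired at a step $j>j'+1$, and so live far from his work. In that case he remained the carry through steps $j'+1,\dots,j-1$. For each such step $t$, the candidate $b_t$ belongs to group $t$ and has capacity at least $U_c$.

Give the work of $c$ to $b_{j-1}$. Along the chain $b_{j-1},\dots,b_{j'+1},c$, each $b_t$ passes to his successor as much of his previous work as he received, or all of it if he had less. No amount passed exceeds $U_c$, so capacities are respected. Each $b_t$ takes part in at most one such chain.

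Every hired candidate now holds work of mass at most 6, on tours within $O(\lambda)$ of his home. Extend these tours to pass through that home. Split his work equally among six copies of him, and complete each copy's distribution by staying at home. This is a fractional plan of length $O(\lambda)$ with $Y_v=1$ for every city of the component. Apply Theorem 2, concatenate the six tours, and make the sales integral by a flow computation. ∎

Placing $k$ identical candidates at every vertex gives the unrooted problem of [DJK20] as a special case, up to the factor between trees and tours.

### 3.3 One seller per city

If each city accepts only one seller, we can still meet every quota up to the demand of one city, with the tours of Theorem 1. We use the standard argument of [LST90, BD05].

Cancel cycles until the graph of positive sales is a forest. Root each tree at a salesperson, and give each city to its parent. A salesperson loses only his own parent city, so he sells at least $q_i-\max_vw_v$. With unit demands the integral sales of Theorem 1 are already disjoint, and nothing is lost.

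## 4 Hard examples

Our first example shows why a rounding must send people to cities that their fractional tours never visit. Take a star with $h$ leaves at distance 1 from the center, each of demand $h$. Each leaf has a resident with quota $h-1$, and a salesperson at the center has quota $h$.

There is a fractional plan of length 2, in which the residents stay home and the last salesperson visits a random leaf. If the residents really stay home, he must visit all $h$ leaves. Suppose instead that he takes all of leaf 1, while resident $j$ sells $j-1$ units at leaf $j$ and $h-j$ at leaf $j+1$. Then every tour has length at most 4. This is the kind of chain built in Lemma 2.

The other examples come from an instance $a_1,\dots,a_m$ of Partition with sum $2S$. Put salespeople with quotas $a_i$ at the center of a star with two leaves, each at distance 1 and of demand $S$. The optimum is 2 if a partition exists and 4 otherwise. So no ratio below 2 is possible unless P = NP.

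If the same salespeople may choose their homes freely, the optimum is zero exactly when a partition exists. That variant therefore has no finite ratio unless P = NP. Finally, take two salespeople with quota $S$ and cities with demands $a_i$. If cities cannot be shared, deciding whether both quotas can be met is Partition itself. Thus Theorem 1 needs both given homes and splittable demands.

## 5 Open questions

The best possible ratio lies between 2 and $10^6$, unless P = NP. Much of our loss comes from multiplying the number of bundles by their distance from home. A rounding that controls the two together might give a practical constant.

A second question is whether the *total* length can be approximated within a constant factor. Our chains ask many colleagues to travel as far as the person they help. That costs little when only the longest tour counts, but it can be expensive in the sum. The same obstacle arises when each salesperson has a different limit on distance.
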